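\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\Met}{\mathbf{Met}}
\newcommand{\f}{\mathbf{F}}
\newcommand{\ml}{\mathbf{ML}}
\newcommand{\slc}{\mathbf{SL}}
\newcommand{\lk}{\mathbf{L}^k}
\newcommand{\Ot}{\widetilde{O}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[A Sharp Richness Exponent for Overlapping Clustering]{A Sharp Richness Exponent for\\Overlapping Clustering Functors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Culbertson, Guralnik, Hansen and Stiller showed that maximal-linkage clustering can output every flag cover. We determine how much of this richness is forced on all clustering functors. For large $n$, every functor other than single-linkage can output every flag cover of $n$ points in which each point is separated from at most $n^{2/5-o(1)}$ others, and the exponent $2/5$ is best possible. Equivalently, for each fixed $k$, minimum degree $n-n^{2/5-o(1)}$ forces a graph to be a $k$-th power, and no larger exponent works for all $k$.
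\end{abstract}

\section{Introduction}
A basic question about a clustering method is which answers it is able to give. Kleinberg \cite{kleinberg} called a method {\em rich} if every partition is its output for some choice of distances. Carlsson and M\'emoli \cite{cm} studied methods that are functorial under non-expansive maps, and found that among partitioning methods this requirement singles out single-linkage.

Overlapping clusters, as in Jardine and Sibson \cite{js}, leave more room. Culbertson, Guralnik, Hansen and Stiller \cite{cghs} considered functors with values in flag covers. They proved that every non-trivial one lies between maximal-linkage and single-linkage, and they interpolated between the two with the $k$-linkage functors. They also proved that maximal-linkage is surjective, which is richness in this setting. The theory has since been extended to hierarchical methods \cite{cgs}, and there is a related theory for graph partitioning \cite{agdur}. Surjectivity already fails for $2$-linkage, and these papers do not describe the outputs of the intermediate functors.

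For $k$-linkage, the outputs correspond to $k$-th powers of graphs. Squares were characterized by Mukhopadhyay \cite{mukho}, and recognizing them is NP-complete \cite{ms}. The closest universality result we know is that of Adamaszek \cite{adamaszek}: clique complexes of $k$-th powers realize all finite complexes up to homotopy, though not up to homeomorphism. Maximal cliques in powers of sparse graphs are counted in \cite{nopz}. Our question also has an additive relative, Green's problem of how large a subset of a cyclic group must be to force it to be a sumset, studied by Alon \cite{alon-sumsets} and by Alon and Pham \cite{ap}. We know of no earlier bounds for the corresponding problem on $k$-th powers.

This paper determines how far the surjectivity theorem of \cite{cghs} extends. A functor that produces even one overlap must produce, on every large set of $n$ points, {\em all} flag covers in which each point is separated from at most $n^{2/5}/(\log n)^{O(1)}$ others. The covers are realized exactly, with no points added. In the other direction, $k$-linkage for large $k$ shows that $2/5$ cannot be increased. One consequence is that every functor other than single-linkage has exactly the same worst-case number of clusters as maximal-linkage, for all large $n$.

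\section{Definitions}
We use the setting of \cite{cghs}. The category $\Met$ consists of finite metric spaces, with zero distances allowed, and non-expansive maps. A {\em flag cover} of a finite set $X$ is the family of maximal cliques of a graph on $X$. Its members are {\em clusters}. Two points are {\em joined} if they share a cluster and {\em separated} otherwise, and the cover is determined by this relation. A {\em clustering functor} $\f$ assigns a flag cover of $X$ to every $(X,d)$ in $\Met$, in such a way that non-expansive maps send joined points to joined points.

\begin{definition}
The {\em separation graph} of a flag cover has the separated pairs as its edges. The {\em defect} of the cover is the maximum degree of this graph.\qed
\end{definition}

\begin{definition}
A clustering functor $\f$ {\em realizes} a flag cover $\mathcal C$ of $X$ if it assigns $\mathcal C$ to $(X,d)$ for some metric $d$. The {\em richness exponent} $\rho(\f)$ is the supremum of those $\alpha\in[0,1]$ such that, for all large $n$, the functor realizes every flag cover of $n$ points with defect at most $n^\alpha$. It is $0$ if there is no such $\alpha$.\qed
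\end{definition}

Let $\mathcal J$ be an initial segment of $[0,\infty)$. The {\em single-linkage functor} $\slc_{\mathcal J}$ outputs the components of the graph whose edges are the pairs with $d(x,y)\in\mathcal J$. This includes both conventions at the threshold, and also the two trivial functors.

For a graph $G$, write $d_G$ for its path metric and $\overline G$ for its complement. The power $G^k$ has an edge $xy$ whenever $1\le d_G(x,y)\le k$. The {\em $k$-linkage functor} $\lk_\delta$ outputs the maximal cliques of $G^k$, where $G$ is the graph of pairs at distance at most $\delta$. Maximal-linkage is $\ml_\delta=\mathbf L^1_\delta$, and $\rho(\ml_\delta)=1$ for $\delta>0$ by \cite[Theorem 6]{cghs}. The space $\Lambda^k_\varepsilon$ is $\{0,\dots,k\}$ with the metric $\varepsilon|i-j|$.

The notation $\Ot(\cdot)$ hides a power of $\log n$, with $k$ held fixed as $n\to\infty$.

\section{Flat Clustering}

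\subsection{Functors on Met}
We first reduce an arbitrary functor to $k$-linkage. The proof combines the two-point argument of \cite[Theorem 8]{cghs} with the standard retraction of a graph onto a shortest path.

\begin{lemma}\label{lem:reduce}
If a clustering functor $\f$ is not a single-linkage functor, then there is an integer $k\geq1$ such that $\f$ realizes the cover by maximal cliques of $G^k$, for every graph $G$.
\begin{proof}
Let $\mathcal J$ be the set of $\varepsilon$ for which $\f$ joins the two points of $\Lambda^1_\varepsilon$. By functoriality it is an initial segment. Suppose $x$ lies in a cluster $A$ of $\slc_{\mathcal J}(X,d)$ and $y\notin A$. The distance $\varepsilon$ from $A$ to $X\setminus A$ is not in $\mathcal J$, and the indicator of $A$ is a morphism $X\to\Lambda^1_\varepsilon$. So $\f$ separates $x$ from $y$.

Suppose that $\f$ joins the ends of $\Lambda^k_\varepsilon$ for all $\varepsilon\in\mathcal J$ and all $k$. A chain of $k$ steps, the longest of length $\varepsilon$, is a morphism from $\Lambda^k_\varepsilon$. It follows that $\f=\slc_{\mathcal J}$, which is excluded. Hence there are $\varepsilon\in\mathcal J$ and $k\ge1$ such that $\f$ joins the ends of $\Lambda^k_\varepsilon$ and separates those of $\Lambda^{k+1}_\varepsilon$.

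Give the vertex set of $G$ the metric $\varepsilon\min(d_G,k+1)$. If $d_G(x,y)\le k$, then a morphism from $\Lambda^k_\varepsilon$ sends its ends to $x$ and $y$, so they are joined. If $d_G(x,y)>k$, then $z\mapsto\min(d_G(x,z),k+1)$ is a morphism sending $x$ and $y$ to the ends of $\Lambda^{k+1}_\varepsilon$, so they are separated.
\end{proof}
\end{lemma}

Our principal result is the following.

\begin{theorem}\label{thm:main}
Let $\f$ be a clustering functor which is not a single-linkage functor. There is a constant $c=c(\f)$ such that, for all large $n$, the functor $\f$ realizes every flag cover of $n$ points with defect at most $n^{2/5}/(\log n)^c$. In particular $\rho(\f)\ge2/5$. This is best possible: for $\delta>0$,
\[
\lim_{k\to\infty}\rho(\lk_\delta)=\frac25 .
\]
\end{theorem}

The first assertion follows from Lemma~\ref{lem:reduce} and Theorem~\ref{thm:root} below, and the matching upper bound from Theorem~\ref{thm:noroot}.

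\begin{corollary}
Let $\f$ be as in Theorem~\ref{thm:main}. For all large $n$, some $n$-point space has as many $\f$-clusters as any flag cover of $n$ points can have. When $3$ divides $n$, this number is $3^{n/3}$.
\begin{proof}
By Moon and Moser \cite{mm}, the maximum number of maximal cliques is attained by the complement of a disjoint union of cliques of size at most four, all triangles when $3$ divides $n$. The corresponding cover has defect at most $3$.
\end{proof}
\end{corollary}

\begin{remark}
Non-injective morphisms are needed here. The Jardine--Sibson method $\mathbf B_k$ is functorial for non-expansive injections \cite{cghs}, and its clusters overlap in fewer than $k$ points. For large $n$ it therefore misses the cover with just one separated pair.
\end{remark}

\subsection{Realizing covers of small defect}

\begin{theorem}\label{thm:root}
For every $k\ge1$ there is a constant $c$ such that the following holds for all large $n$. If $H$ is a graph on an $n$-element set $V$ with maximum degree at most $\Delta=n^{2/5}/(\log n)^c$, then $\overline H=G^k$ for some graph $G$ on $V$.
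\end{theorem}

Since $G^{6k}=(G^6)^k$, we may assume that $k=2r$ with $r\ge3$. In this subsection {\em independent} means independent in $H$, and the factors hidden by $\Ot$ do not depend on $c$.

The plan is to cover the non-edges of $H$ by independent sets, and to connect each set to a central vertex by paths of length $r$. The difficulty is that these paths must be made of vertices of $V$, which have prescribed distances of their own. We use three kinds of vertices, summarized in Figure~\ref{fig:parts}. The third kind is scarce enough that it can also serve its own pairs.

\begin{figure}[h]
\centering
\begin{tabular}{lll}
{\bf Vertices} & {\bf Number} & {\bf Pairs they connect}\\
Leaves & $n-o(n)$ & None\\
$W$ & $\Ot(n^{4/5})$ & Pairs of leaves\\
$Z$ & $\Ot(n^{3/5})$ & Pairs meeting $W\cup Z$
\end{tabular}
\caption{The three parts of the root $G$.}\label{fig:parts}
\end{figure}

Put $m=\lfloor n^{1/5}\rfloor$, $D=\lceil\log n\rceil$ and $C=40kD$. There is a family $\mathcal S$ of $\Ot(1)$ subsets of $V$ with the following property.
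\begin{enumerate}
\item[(S)] For all $x,y\in V$ and $U\subseteq V\setminus\{x,y\}$ with $|U|\le4D^2$, some $S\in\mathcal S$ contains $x$ and $y$ and is disjoint from $U$.
\end{enumerate}
Indeed, a random set containing each vertex independently with probability $1/(8D^2)$ serves a given $(x,y,U)$ with probability at least $1/(128D^4)$. There are $e^{O(D^3)}$ such triples, so $O(D^7)$ random sets suffice. This use of random sets comes from Alon's clique covers of dense graphs \cite{alon-cover}.

\subsubsection*{Types}
The leaves will be divided into {\em blocks} $B_i$, with {\em indices} $i\in[m]^2$. Order the indices linearly, and write $\hat\imath\in[m]$ for the first coordinate of $i$. Fix a coloring $\kappa\colon[m]^2\to[C]$ whose classes have size at most $2m^2/C$.

A {\em profile} is a function $g\colon[C]\to\{0,\dots,k\}$ whose values sum to at most $k$. There are at most $(C+1)^k=\Ot(1)$ profiles. Let $g_i$ be the profile with value $k$ at $\kappa(i)$. For profiles $g,g'$ and an integer $0\le p\le k$, define pointwise
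\[
[g,g']_p=\max\bigl(g-p,\ g'-(k-p),\ 0\bigr).
\]
This is again a profile, because it is at most $(1-p/k)g+(p/k)g'$. We have $[g,g']_0=g$ and $[g,g']_p=[g',g]_{k-p}$. Changing $p$ by one changes each value by at most one.

A {\em label} is an index $i$, a triple $(p,i,J)$ with $1\le p\le r$, or a triple $(p,I,j)$ with $r<p<k$. Here $i,j$ are indices and $I,J\in[m]$. A {\em type} $\tau=(\lambda,h,g)$ consists of a label, a {\em height} $h\in\{0,\dots,r\}$ and a profile. There are $\Ot(m^3)$ types. Every vertex will receive a type, and the leaves in $B_i$ will have type $(i,0,g_i)$. The set of vertices of type $\tau$ is denoted $V_\tau$, and is called a {\em cell} if it is non-empty.

\begin{definition}
A {\em stalk} is a path $v_1,\dots,v_{r-1}$, together with a {\em ground type} $(\lambda,h,g)$ and a {\em target} profile $g'$. The vertex $v_p$ has profile $[g,g']_p$. We call $v_1$ the {\em foot} and $v_{r-1}$ the {\em top}. The foot will be made adjacent to some vertices of the ground type, the {\em terminals} of the stalk.

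An {\em apex} is a single vertex, together with two profiles $g,g'$. Its own profile is $[g,g']_r$. It will be {\em attached} to some stalks, meaning that it is made adjacent to their tops. Each of these stalks will have $g,g'$ as its ground profile and target, in one order or the other.

In both cases we call $g$ and $g'$ the {\em end profiles}.\qed
\end{definition}

\subsubsection*{The sets $W$ and $Z$}
We now list disjoint stalks and apexes. For the moment their vertices are empty slots, to be filled later by elements of $V$.

For every pair of indices $i<j$ and every $S\in\mathcal S$, the {\em wire} $(i,j,S)$ consists of an apex attached to two stalks. These have ground types $(i,0,g_i)$ and $(j,0,g_j)$, and targets $g_j$ and $g_i$ respectively. The wire is a path $w_1,\dots,w_{k-1}$, numbered from the side of $i$. Its vertices have height $0$. The label of $w_p$ is $(p,i,\hat\jmath)$ if $p\le r$, and $(p,\hat\imath,j)$ if $p>r$. Let $W$ be the union of the wires.

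The set $Z$ consists of the following, where $g,g'$ range over all profiles, $S$ over $\mathcal S$, and $I$ over $\{0,\dots,m\}$.
\begin{enumerate}
\item[(Z1)] For every type $\tau$, a stalk $\sigma(\tau,g',S)$ with ground type $\tau$ and target $g'$.
\item[(Z2)] For every index $j$, an apex $a(I,j,g,S)$ with end profiles $g,g_j$, and a {\em private} stalk for it with ground type $(j,0,g_j)$ and target $g$.
\item[(Z3)] For $E=\{0\}$ and for every $E\subseteq[m]$ of size one or two, an apex $a(E,I,g,g',S)$ with end profiles $g,g'$.
\end{enumerate}
In a stalk of $Z$ with ground type $(\lambda,h,g)$, the vertex $v_p$ has label $\lambda$ and height $\min(h+p,r)$. The apexes of $Z$ have height $r$ and an arbitrary label.

The {\em address} of a vertex is $\{\hat\imath\}$ for a leaf of $B_i$, is $\{\hat\imath,\hat\jmath\}$ on a wire $(i,j,S)$, and is $\{0\}$ on $Z$. The {\em bundle} $A_E$ consists of the vertices of $W\cup Z$ with address $E$. The {\em group} $\Gamma_I$ consists of the vertices of $W\cup Z$ whose address contains $I$. Thus $Z$ is both a bundle and a group. Every cell meeting $W\cup Z$ lies in a bundle, because $Z$ is the set of vertices of positive height and the label of a wire vertex determines its address. Every bundle lies in a group.

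We have $|W|=\Ot(m^4)$, and every group, including $Z$, has size $\Ot(m^3)$. Within $W$, a bundle has size $\Ot(m^2)$ and a cell has size $\Ot(m)$. Since $m^3\Delta/n\le(\log n)^{-c}$, we can choose $c\ge1$ so that
\begin{equation}\label{eq:sizes}
\max\bigl(|\Gamma_I|,\ |W|/m,\ |Q|\,|A|\bigr)\le\frac{n}{200\Delta}
\end{equation}
for all large $n$, all $I$, and all cells $Q$ and bundles $A$ in $W$.

\begin{lemma}\label{lem:place}
The slots can be filled with distinct vertices of $V$, and the remaining vertices divided into (possibly empty) blocks, so that the following hold.
\begin{enumerate}
\item[(P1)] Blocks and groups are independent, and $H$ has no edge from $W$ to $Z$.
\item[(P2)] If an edge of $H$ has an end in $W$, then its ends have disjoint addresses.
\item[(P3)] Every vertex has fewer than $D$ $H$-neighbors in each block and each group.
\item[(P4)] At most $2D^2$ edges of $H$ run between a cell in $W\cup Z$ and a bundle.
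\item[(P5)] If $z\in Z$ has an $H$-neighbor in $B_j$, then both end profiles of the stalk or apex containing $z$ vanish at $\kappa(j)$.
\end{enumerate}
\begin{proof}
Fill the slots one at a time, first $Z$ and then $W$. For each slot, choose uniformly among the unused vertices that have no $H$-neighbor already placed in $Z$ or in a group containing the slot. By \eqref{eq:sizes}, there are always at least $n/2$ choices. So any $t$ given slots receive $t$ given vertices with probability at most $(2/n)^t$.

A fixed vertex therefore has at least $t$ $H$-neighbors in a fixed set $\Sigma$ of slots with probability at most $(2|\Sigma|\Delta/n)^t/t!$. For a group and $t=D$, this is at most $1/D!$. For $\Sigma=W$ and $t=\lceil m/10\rceil$, it is at most $(e/10)^t$. For a cell $Q$ and a bundle $A$ in $W$, the probability that $H$ has a matching of size $D$ between them is at most
\[
\frac{(|Q||A|)^D}{D!}\,(n\Delta)^D\Bigl(\frac2n\Bigr)^{2D}\le\frac1{D!}.
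\]
These bounds are $n^{-\omega(1)}$ and there are polynomially many events, so we may fix an outcome in which none occurs.

This gives (P4). There are no edges between $Q$ and $A$ if either lies in $Z$, or if $Q\subseteq A$. Otherwise, the fewer than $2D$ vertices of a maximal matching meet all the edges between $Q$ and $A$, and each meets fewer than $D$ of them.

Now place the remaining vertices one at a time. Forbid the block $B_j$ to the vertex $v$ in three cases.
\begin{itemize}
\item The number $\hat\jmath$ is in the address of an $H$-neighbor of $v$ in $W$. This forbids at most $2(m/10)m=m^2/5$ blocks.
\item The choice would violate (P5). A profile has at most $k$ non-zero values, so this forbids at most $2kD\cdot2m^2/C=m^2/10$ blocks.
\item The block already contains an $H$-neighbor of $v$. This forbids at most $\Delta\le m^2/5$ blocks.
\end{itemize}
Choose uniformly among the other blocks, of which there are at least $m^2/2$. Then (P1), (P2) and (P5) hold. A fixed vertex has at least $D$ $H$-neighbors in a fixed block with probability at most $(2\Delta/m^2)^D/D!\le1/D!$. So some outcome also satisfies (P3).
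\end{proof}
\end{lemma}

\subsubsection*{The edges}
Fix such a placement. We complete the graph $G$ by specifying terminals and attachments. Loops and repeated edges are discarded.
\begin{enumerate}
\item[(E1)] For the wire $(i,j,S)$, let $K$ be the set of isolated vertices of the subgraph of $H$ induced on $S\cap(B_i\cup B_j)$. Its stalks have terminals $K\cap B_i$ and $K\cap B_j$.
\item[(E2)] The stalk $\sigma(\tau,g',S)$ has terminals $S\cap V_\tau$.
\item[(E3)] The apex $a(I,j,g,S)$ is attached to $\sigma(\tau,g_j,S)$ for every cell $V_\tau\subseteq\Gamma_I$ of profile $g$. It is also attached to its private stalk, whose terminals are the vertices of $B_j$ with no $H$-neighbor in $S\cap\Gamma_I$.
\item[(E4)] The apex $a(E,I,g,g',S)$ is attached to $\sigma(\tau,g',S)$ for every cell $V_\tau\subseteq A_E$ of profile $g$. It is also attached to $\sigma(\tau',g,S)$ for every cell $V_{\tau'}\subseteq\Gamma_I$ of profile $g'$ such that $H$ has no edge from $S\cap V_{\tau'}$ to $S\cap A_E$.
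\end{enumerate}
For an apex $a$, let $K(a)$ be the set of all terminals of the stalks attached to $a$. Any two vertices of $K(a)$ are within distance $2r=k$ in $G$.

\begin{lemma}\label{lem:cover}
Every $K(a)$ is independent, and every edge of $\overline H$ lies in some $K(a)$.
\begin{proof}
Independence is immediate from the definitions and (P1). Let $xy$ be an edge of $\overline H$.

If $x,y$ are leaves, choose $i<j$ with $x,y\in B_i\cup B_j$. Apply (S), with $U$ the set of $H$-neighbors of $x$ or $y$ in these two blocks. Then $x$ and $y$ are terminals of the wire $(i,j,S)$.

If $x\in\Gamma_I$ has profile $g$ and $y\in B_j$, apply (S) with $U$ the set of $H$-neighbors of $y$ in $\Gamma_I$. Then $x,y\in K(a(I,j,g,S))$.

Finally, let $x\in A_E$ have profile $g$, and let $y$ lie in a cell $Q\subseteq\Gamma_I$ of profile $g'$. Let $U$ consist of the ends, other than $x$ and $y$, of the edges of $H$ between $Q$ and $A_E$. By (P4) we may apply (S). Each of these edges has an end in $U$, so $H$ has no edge from $S\cap Q$ to $S\cap A_E$. Hence $x,y\in K(a(E,I,g,g',S))$.
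\end{proof}
\end{lemma}

Thus $\overline H\subseteq G^k$. The next lemma completes the proof of Theorem~\ref{thm:root}.

\begin{lemma}
If $uv$ is an edge of $H$, then $d_G(u,v)>k$.
\begin{proof}
The neighbors of a vertex $x$ in $G$ are of two kinds. Its {\em outer} neighbors are the feet of the stalks that have $x$ as a terminal. Its {\em inner} neighbors come from the stalk or apex containing $x$. For a stalk vertex, they are the adjacent vertices of the stalk, the terminals if $x$ is the foot, and the attached apexes if $x$ is the top. For an apex, they are the tops of the attached stalks. Along every edge, the height and each value of the profile change by at most one.

Suppose $P$ is a path from $u$ to $v$ of length at most $k$. By Lemma~\ref{lem:cover}, it is a contradiction to find an apex $a$ with $u,v\in K(a)$.

{\em Case 1: an end, say $u$, lies in $Z$.} By (P1), $v$ is a leaf, say in $B_j$. Let $\varphi(x)$ be the value of the profile of $x$ at $\kappa(j)$. Then $\varphi(v)=k$, while by (P5) $\varphi$ vanishes at $u$ and at all inner neighbors of $u$. So $P=x_0,\dots,x_k$ with $\varphi(x_p)=p$, and $x_1$ is the foot of a stalk that has $u$ as a terminal.

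At an outer neighbor of a vertex $x$, the value of $\varphi$ is at most $\max(\varphi(x)-1,1)$. Hence $x_{p+1}$ is an inner neighbor of $x_p$ for every $p\ge1$. All terminals of a stalk have the same profile, and so do all apexes attached to it. Since $\varphi$ strictly increases, $P$ must climb the first stalk to an apex $a=x_r$, descend a stalk attached to $a$, and end at one of its terminals. Thus $u,v\in K(a)$.

{\em Case 2: $u,v\notin Z$, and $P$ contains an apex $a\in Z$.} The ends have height $0$ and $a$ has height $r$. So $a$ is the midpoint of $P$, and the height drops by one at each of the $r$ steps from $a$ to either end. An outer neighbor of a vertex $x\in Z$ is at least as high as $x$, so all these steps go to inner neighbors. None goes to another apex of $Z$. Each half of $P$ therefore descends a stalk attached to $a$ and ends at one of its terminals. Again $u,v\in K(a)$.

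{\em Case 3: $u,v\notin Z$, and $P$ contains no apex of $Z$.} Call an edge a {\em wire edge} if it lies in a wire or connects a foot of a wire to one of its terminals. Every other edge of $P$ has ends with equal labels.

Suppose first that an end, say $u$, lies in $W$. Put $\chi(I)=0$ if $I$ is in the address of $u$, and $\chi(I)=1$ otherwise. Define a function on labels, and hence on vertices, by $f(i)=k\chi(\hat\imath)$ and
\[
f(p,i,J)=(k-p)\chi(\hat\imath)+p\chi(J),\qquad f(p,I,j)=(k-p)\chi(I)+p\chi(\hat\jmath).
\]
It changes by at most one at each step of $P$. It vanishes on the wire containing $u$ and on the terminals of that wire, so it vanishes at the first two vertices of $P$. But $f(v)=k$ by (P2). Thus $P$ has length at least $k+1$, a contradiction.

Otherwise $u\in B_i$ and $v\in B_j$, where $i\ne j$ by (P1). Form a tree with one center and, for each index, a leg of length $r$. Map the label $i'$ to the tip of leg $i'$. Map $(p,i',J)$ to the point of leg $i'$ at distance $p$ from its tip, and $(p,I,j')$ to the point of leg $j'$ at distance $k-p$ from its tip. Wire edges map to edges of the tree, and the other edges of $P$ collapse. The images of $u$ and $v$ are at distance $k$. So $P$ consists of wire edges, and none of its interior vertices is a leaf. Hence $P$ runs along a single wire, and $u,v\in K(a)$ for the apex $a$ of that wire.
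\end{proof}
\end{lemma}

\subsection{Covers that $k$-linkage cannot realize}
Fix $0<\alpha<1$ and put $M=n^{1-\alpha}$. Let $H$ be the random graph on an $n$-element set $V$ in which each pair is an edge independently with probability $1/M$. We say that an event holds {\em with high probability} if its probability tends to $1$. By Chernoff's bound and a first moment calculation, with high probability:
\begin{enumerate}
\item[(H1)] $H$ has maximum degree at most $2n^\alpha$, and its independent sets have size $\Ot(M)$.
\end{enumerate}
A fixed graph with more than $2bM$ edges is edge-disjoint from $H$ with probability at most $e^{-2b}$. This gives the following principle.
\begin{enumerate}
\item[(H2)] Fix in advance a family of at most $e^b$ graphs on $V$, where $b\to\infty$. With high probability, every member that is edge-disjoint from $H$ has at most $2bM$ edges.
\end{enumerate}

We will show that if $\overline H$ had a $k$-th root, then almost all of $\overline H$ would have a description short enough to violate (H2). The strategy of finding a large part with a short description is the one used for sumsets in \cite{alon-sumsets,ap}. Our descriptions start from the following result.

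\begin{theorem}[Elkin--Peleg \cite{ep}]\label{thm:ep}
For all $\varepsilon,\gamma>0$ there is a constant $\beta$ such that every $n$-vertex graph $G$ has a spanning subgraph $G'$ with at most $\beta n^{1+\gamma}$ edges and $d_{G'}\le(1+\varepsilon)d_G+\beta$.
\end{theorem}

\begin{theorem}\label{thm:noroot}
If $\alpha>2/5$, there is a $k_0$ such that, for every fixed $k\ge k_0$, with high probability $\overline H$ is not a $k$-th power. Hence $\rho(\lk_\delta)\le\alpha$ for $k\ge k_0$.
\begin{proof}
Choose a positive integer $\nu$ so that $\gamma=1/\nu$ satisfies $3\gamma<\alpha-2/5$. Then
\begin{equation}\label{eq:exponents}
3-4\alpha+4\gamma<1+\alpha-\gamma,\qquad 2-2\alpha+7\gamma<1+\alpha-\gamma .
\end{equation}
Let $\varepsilon=2^{-\nu}/100$, and take $\beta$ from Theorem~\ref{thm:ep}. Put $t=\lceil\varepsilon k\rceil$, $\ell=2^\nu t$ and $q=\lfloor k/4\rfloor$. Choose $k_0$ so that for $k\ge k_0$,
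\[
(1+\varepsilon)(k-t)+\beta\le k,\qquad 2\ell+t\le q,\qquad q+\ell\le k/2 .
\]

For a relation $R\subseteq V\times V$ and a graph $G_0$ on $V$, define a graph $\Phi(R,G_0)$ on $V$. Distinct vertices $u,v$ are adjacent in it if there are $(u,x),(v,x')\in R$ with $d_{G_0}(x,x')\le k-2q$. With high probability, (H1) holds, and so do the following two instances of (H2).
\begin{enumerate}
\item[(a)] If $G'$ has at most $\beta n^{1+\gamma}$ edges and $(G')^k\subseteq\overline H$, then $(G')^k$ has $\Ot(n^{1+\gamma}M)$ edges.
\item[(b)] If $|R|+|E(G_0)|\le n^{1+\alpha-\gamma}$ and $\Phi(R,G_0)\subseteq\overline H$, then $\Phi(R,G_0)$ has $\Ot(n^{2-\gamma})$ edges.
\end{enumerate}
Assume all this, and suppose that $G^k=\overline H$. Write $N_s(x)$ for the closed ball of radius $s$ in $G$. Give $x$ the weight $w(x)=|N_{k-t}(x)|$, and extend $w$ additively to sets. Pairs within distance $k-t$ in $G$ are within distance $k$ in the subgraph $G'$ of Theorem~\ref{thm:ep}. So (a) gives
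\begin{equation}\label{eq:weight}
w(V)=\Ot(n^{1+\gamma}M).
\end{equation}
Put $T(y)=N_{k-t-\ell}(y)$. By the triangle inequality,
\begin{equation}\label{eq:T}
d_G(x,y)\le\ell\quad\Longrightarrow\quad N_{k-q}(x)\subseteq T(y)\ \text{ and }\ |T(y)|\le w(x).
\end{equation}

{\em Step 1: a small net.} Let $Y=\{y: w(y)\ge n^{1-\gamma}/2\}$, so that $|Y|=\Ot(n^{2\gamma}M)$ by \eqref{eq:weight}. We claim that every vertex $x_0$ is within distance $\ell$ of $Y$.

For $i=1,\dots,\nu$, put $t_i=2^{\nu-i}t$ and pick any $s_i\in N_k(x_{i-1})$. By a fixed rule, let $x_i$ be a vertex within distance $t_i$ of $x_{i-1}$ and within distance $k-t_i$ of $s_i$. The later moves have total length at most $t_i-t$. Hence all of $s_1,\dots,s_\nu$ lie in $N_{k-t}(x_\nu)$, and $d_G(x_0,x_\nu)\le\ell$. By (H1), every ball of radius $k$ has at least $n/2$ vertices, so there are at least $(n/2)^\nu$ sequences $(s_1,\dots,s_\nu)$. Some vertex $y$ is the endpoint $x_\nu$ for at least a $1/n$ fraction of them. Then $w(y)^\nu\ge(n/2)^\nu/n$, so $y\in Y$.

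{\em Step 2: the ends of paths.} Partition $V$ into sets $X_y\subseteq N_\ell(y)$, for $y\in Y$. By \eqref{eq:T}, $\sum_y|X_y||T(y)|\le w(V)$. Let $U$ be the union of those $X_y$ with $|T(y)|\ge n^{2-3\gamma}/M^2$. Then $|U|=\Ot(n^{4\gamma-1}M^3)$. Put
\[
R=\{(u,x): x\in U,\ d_G(u,x)\le q\}.
\]
Balls of radius at most $k/2$ are independent in $H$, so they have size $\Ot(M)$. Therefore
\begin{equation}\label{eq:R}
|R|=\Ot(n^{4\gamma-1}M^4)=\Ot(n^{3-4\alpha+4\gamma}).
\end{equation}
Discard the pair $\{u,v\}$ if, in one of its two orders, some $x\notin U$ has $d_G(u,x)\le q$ and $d_G(x,v)\le k-q$. If $x\in X_y$, then $u\in N_{q+\ell}(y)$ and $v\in T(y)$. So the number of discarded pairs is at most
\[
|Y|\cdot\Ot(M)\cdot n^{2-3\gamma}/M^2=\Ot(n^{2-\gamma}).
\]

{\em Step 3: the middles of paths.} We cover the edges of $G$ by a weighted form of Awerbuch's ball growing \cite{awerbuch}. While vertices remain, choose one, $y$, and let $N'_s(y)$ denote its balls in the subgraph induced on the remaining vertices. Take the least $s\ge0$ with $w(N'_{s+1}(y))\le n^{2\gamma}w(N'_s(y))$. Since $w(y)\ge1$ and $w(V)\le n^2$, we have $s+1\le\nu\le\ell$. Record the set $N'_{s+1}(y)$, and remove $N'_s(y)$.

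This produces sets $P_i\subseteq N_\ell(y_i)$. Every edge of $G$ lies inside the set that was recorded when it first lost an end. The removed sets are disjoint, so by \eqref{eq:T},
\[
\sum_i|P_i||T(y_i)|\le\sum_iw(P_i)\le\Omega,\qquad\text{where }\Omega=n^{2\gamma}w(V)=\Ot(n^{1+3\gamma}M).
\]
Put $\theta=\Omega/n^{2-\gamma}$, and call $P_i$ {\em small} if $|P_i|\le\theta|T(y_i)|$. Let $G_0$ consist of the edges of $G$ that lie inside a small set. Then
\begin{equation}\label{eq:G0}
|E(G_0)|\le\sum_{P_i\text{ small}}|P_i|^2\le\theta\Omega=\Ot(n^{2-2\alpha+7\gamma}).
\end{equation}
Discard $\{u,v\}$ also if some edge of $G$ outside $G_0$ has an end within distance $k-q$ of both $u$ and $v$. That end lies in a set $P_i$ which is not small, and $u,v\in T(y_i)$ by \eqref{eq:T}. The number of such pairs is at most
\[
\sum_{P_i\text{ not small}}|T(y_i)|^2\le\Omega/\theta=n^{2-\gamma}.
\]

{\em Step 4: the contradiction.} Let $uv$ be an edge of $G^k$ that was not discarded. Choose $u=x_0,\dots,x_k=v$ with consecutive vertices equal or adjacent in $G$. By Step 2, $(u,x_q)$ and $(v,x_{k-q})$ belong to $R$. By Step 3, every edge used between $x_q$ and $x_{k-q}$ belongs to $G_0$. So $uv$ is an edge of $\Phi(R,G_0)$, and this graph has $(1-o(1))\binom n2$ edges.

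On the other hand, $\Phi(R,G_0)\subseteq G^k=\overline H$. By \eqref{eq:exponents}, \eqref{eq:R} and \eqref{eq:G0}, we have $|R|+|E(G_0)|\le n^{1+\alpha-\gamma}$ for large $n$. This contradicts (b).

Finally, the cover with separation graph $H$ has defect at most $2n^\alpha$, and $\lk_\delta$ does not realize it.
\end{proof}
\end{theorem}

This completes the proof of Theorem~\ref{thm:main}. The exponent does depend on $k$, even among the non-surjective functors. For $k=2$, which is \v Cech clustering, we can find it exactly.

\begin{theorem}\label{thm:cech}
For $\delta>0$ and $k\ge2$ we have $\rho(\lk_\delta)\le1/2$, with equality when $k=2$.
\begin{proof}
Take the random graph $H$ with $\alpha>1/2$. If $G^k=\overline H$, then neighborhoods in $G$ are independent in $H$, so $G$ has $\Ot(nM)$ edges by (H1). Apply (H2) to the $k$-th powers of all graphs with this many edges. It shows that $G^k$ has $\Ot(nM^2)=o(n^2)$ edges, a contradiction.

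Now let $0<\eta<1/4$, and let $H$ be any graph on $V$ with maximum degree at most $n^{1/2-2\eta}$. Take a random graph $G_1$ with edge probability $n^{\eta-1/2}$. Form $G$ by deleting every edge one of whose ends has an $H$-neighbor in the closed $G_1$-neighborhood of the other. Then $G^2\subseteq\overline H$.

Fix an edge $xy$ of $\overline H$, and put $b=\lceil3/\eta\rceil$. Let $N$ be the set of other vertices that are adjacent in $G_1$ to $x$ or $y$. With probability $1-n^{-\omega(1)}$, we have $|N|\le4n^{1/2+\eta}$ and there are at least $4b$ common neighbors. Condition on these two counts, and list $N$ in random order with the common neighbors first. By symmetry, the list is a uniformly random sequence of distinct vertices of $V\setminus\{x,y\}$.

Call one of the first $4b$ entries {\em spoiled} if it has an $H$-neighbor in $N\cup\{x,y\}$. Reveal the later entries, and then the first $4b$, either forwards or backwards. If $2b$ entries are spoiled, then in one of these two orders, $b$ of them have an $H$-neighbor among $x$, $y$ and the entries revealed earlier. At each step this has conditional probability $O(n^{-\eta})$. So with probability $1-O(n^{-3})$, at least $2b$ entries are unspoiled.

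An unspoiled entry remains a common neighbor of $x$ and $y$ in $G$ unless it has a $G_1$-edge to an $H$-neighbor of $x$ or $y$. These events depend on disjoint sets of unexposed pairs, and each has probability at most $2n^{-\eta}$. Thus $xy$ is an edge of $G^2$ with probability $1-O(n^{-3})$. By a union bound, some $G$ has $G^2=\overline H$, and the metric $\delta\min(d_G,2)$ realizes the cover.
\end{proof}
\end{theorem}

\section{Hierarchical Clustering}
A {\em sieving functor} \cite{cghs,cgs} assigns to each finite metric space a family of flag covers, indexed by a scale $t\ge0$ and growing coarser with $t$. At each fixed scale it is a clustering functor. Letting the scale vary does not change the exponent.

\begin{theorem}
Suppose a sieving functor outputs, for some space and some scale $t$, a cover that is not a partition. Then there is a constant $c$ such that, for all large $n$, it realizes at scale $t$ every flag cover of $n$ points with defect at most $n^{2/5}/(\log n)^c$.

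Conversely, let $\alpha>2/5$ and let $k$ be sufficiently large. For all large $n$, some flag cover of $n$ points with defect at most $n^\alpha$ is not an output of the sieving functor $(\lk_t)_{t\ge0}$ for any metric at any scale.
\begin{proof}
At scale $t$ the functor is not single-linkage, so Theorem~\ref{thm:main} applies. For the converse, every output of $\lk_t$ is the cover by maximal cliques of a $k$-th power. Apply Theorem~\ref{thm:noroot} with an exponent between $2/5$ and $\min(\alpha,1)$.
\end{proof}
\end{theorem}

For fixed $k\ge3$, our results place $\rho(\lk_\delta)$ between $2/5$ and $1/2$ but do not determine it. In particular, we do not know whether a single functor has richness exponent exactly $2/5$.

\end{document}
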